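\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator*{\essinf}{ess\,inf}
\def \Sone{{{\cal S}^1}}
\def \Stwo{{{\cal S}^2}}
\def \E{\mathbb{E}}
\def \KL{\mathrm{KL}}
\def \SNR{\mathrm{SNR}}
\def \Iav{\overline{I}}
\def \Iw{\underline{I}}

\begin{document}

\title{Sparse Recovery with Dependent Data and Unknown Parameters:\\ A Short Proof of the Mutual Information Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the mutual information formula of Aksoylar and Saligrama for the sample complexity of support recovery. A support drawn from the posterior fits the data as well as the true support does, and irrelevant variables cannot fit that well. Markov's and Chebyshev's inequalities turn this observation into the sufficient condition, with no error exponent and no estimate of a likelihood averaged over the unknown parameter. The statement as originally printed needs corrections, which we justify by counterexamples. For models that do not change with the dimension, we obtain the exact threshold for arbitrary alphabets and priors.
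\end{abstract}

\section{Introduction}

We study an observation $Y$ that depends on variables $X=(X_1,\ldots,X_D)$ through an unknown set $S$ of $K$ coordinates and an unknown random parameter $\beta$:
\begin{equation}\label{eq:markov}
P(Y|X,\beta)=P(Y|X_S,\beta).
\end{equation}
The task is to find $S$ from $N$ samples $(X^N,Y^N)$. The variables may be dependent, as long as they are IID given a latent variable $\theta$. A standard example is sparse regression, $Y=\langle X_S,\beta\rangle+W$, with features that share a common factor.

The main theorem of Aksoylar and Saligrama \cite[Theorem 2.2]{AS} concerns the condition
\begin{equation}\label{eq:printed}
N>(1+\epsilon)\max_{i=1,\ldots,K}\frac{\log\binom{D-K+i}{i}}{I(X_\Sone;Y|X_\Stwo,\beta,\theta)},
\end{equation}
where $S$ is split into parts $\Sone$ and $\Stwo$ of sizes $i$ and $K-i$. It asserts that \eqref{eq:printed} with $\epsilon=0$ is necessary for vanishing error under any scaling of $K$. It also asserts that \eqref{eq:printed} with $\epsilon>0$ is sufficient for fixed $K$, provided the denominators are $\omega(1/\log D)$.

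Read literally, this statement is false. Section \ref{sec:apps} shows why it needs the following three qualifications.
\begin{enumerate}
\item Necessity holds up to a factor $1-o(1)$. This is also what the argument in \cite{AS} gives.
\item For sufficiency, the information must be taken at the worst value of $\beta$ instead of being averaged. For IID variables this correction is made in \cite{AAS}.
\item A model that changes with $D$ must satisfy a uniformity condition, which the proof in \cite{AS} uses tacitly.
\end{enumerate}
We prove the theorem with these qualifications. For models with finite information that do not change with $D$, this gives the printed sufficient condition in every case in which it is true.

\subsection{Related Work and Contributions}

Formulas like \eqref{eq:printed} go back to screening designs and group testing \cite{Mal,AtS}. The proof in \cite{AS} derives a Gallager error exponent, expands it at zero, estimates a penalty for not knowing $\beta$, and passes to continuous alphabets by a limit of quantizations. The later treatment \cite{AAS} uses equicontinuity of the exponent and a R\'enyi entropy condition on $\beta$.

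The simplest earlier proof we know, and the closest to ours, is that of Scarlett and Cevher \cite{SC} for IID variables. They threshold a ratio of two likelihoods, each averaged over $\beta$. Its logarithm is not a sum over samples, so both likelihoods must be exchanged for their versions conditioned on $\beta$. This leaves the remainder
\begin{equation}\label{eq:remainder}
\Pr\left[\log\frac{P(Y^N|X_S^N,\beta)}{P(Y^N|X_S^N)}>\gamma\right].
\end{equation}
It is easy to bound for a finite prior. For a continuous prior it calls for a separate estimate in each model \cite[Theorem 1 and Remark 1]{SC}.

{\bf An average of ratios in place of a ratio of averages:}
Our statistic is a weighted sum of products of normalized one-sample scores. On irrelevant variables its mean is at most one, by linearity. On the true support we bound it below by a single term, whose logarithm is an IID sum given $\beta$. Both exchanges and the remainder \eqref{eq:remainder} disappear. This is the main simplification. When $\beta$ is known, the statistic can be taken to be the likelihood ratio of \cite{SC}, and we count wrong supports by their overlap with $S$ as in \cite{AtS,SC}.

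{\bf No decoder to construct:}
We bound the error of a draw from the posterior. The statistic enters only the analysis, so it may depend on the unobserved $\theta$. Dependent variables then cost one sentence.

{\bf No regularity conditions for a fixed model:}
The argument needs no densities, no moment bounds, and no entropy or smoothness assumption on the prior.

The individual tools are known. Posterior sampling is used for coding theorems by Yassaee, Aref and Gohari \cite{YAG}. Exchanging a posterior draw with the truth is the Nishimori identity; see, e.g., \cite{NZ}. Our normalized scores are the conditional independence e-statistics of Gr\"unwald, Henzi and Lardy \cite{GHL}, who identify their optimal growth rate as a conditional mutual information. Mixing over a countable family is a standard device of universal coding, and Lemma \ref{lem:scores} is a countable form of the Donsker--Varadhan formula. For finite alphabets, Moulin \cite{Mou} treats an unknown channel with a time-sharing variable, which plays the role of $\theta$, by the method of types. Our lower bound is the genie-aided Fano argument of \cite{AS,AtS}, written as one application of data processing.

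\subsection{Problem setup}

\textbf{Notation.}
Logarithms are to base $2$, $h$ is the binary entropy and $\KL$ is relative entropy. A superscript $(n)$ selects one sample and a superscript $N$ collects all of them. All random variables take values in standard Borel spaces, such as countable sets or $\mathbb{R}^d$. Throughout, $1\le K<D$, the letter $A$ denotes a nonempty subset of $\{1,\ldots,K\}$, and $M_A=\binom{D-K+|A|}{|A|}$.

\textbf{Error probability.}
A decoder is a possibly randomized map $\hat S(X^N,Y^N)$, and $P(E)=\Pr[\hat S\ne S]$. The maximum likelihood (ML) decoder uses the likelihood averaged over $\beta$. It minimizes $P(E)$ when $S$ is uniform, and we need no other property of it.

\section{Recovery and Error Bounds}

We work under the four assumptions of \cite{AS}.
\begin{enumerate}[({A}1)]
\item \textbf{Uniform support:} $S$ is uniform among sets of size $K$, and $S$, $\beta$ and $(\theta^N,X^N)$ are independent.
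\item \textbf{Sparse observations:} Given $(S,\beta,\theta^N,X^N)$, the $Y^{(n)}$ are independent with laws $P(\cdot|X_S^{(n)},\beta)$.
\item \textbf{Conditionally IID variables:} The pairs $(\theta^{(n)},X^{(n)})$ are IID. Given $\theta$, the entries of $X$ are IID with a law $Q_\theta$.
\item \textbf{Symmetry:} After averaging over $\beta$, the law of $Y^N$ given $X_S^N$ is unaffected by the order of the $K$ columns.
\end{enumerate}
By (A4) we may suppose that the relevant columns enter the model in a uniformly random order $s=(s_1,\ldots,s_K)$. This is its only use. For any tuple $t$ of $K$ distinct indices, put
\[ Z_t=(X_{t_1},\ldots,X_{t_K},Y,\theta). \]
Write $Z=Z_s$. Given $\beta=b$, the samples $Z^{(n)}$ are IID with a law that we call $P_b$.

\subsubsection*{Redrawing Variables}

To \emph{redraw} $A$ in a sample $z=(x_1,\ldots,x_K,y,\theta)$, replace the entries $x_k$, $k\in A$, by independent draws from $Q_\theta$ and keep the rest. Let $\E_Af(z)$ be the mean of a function $f$ after this operation. For a function of $N$ samples, each sample is redrawn independently.

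Let $P_b^A$ be the law obtained from $P_b$ by redrawing $A$. Take $\Sone=\{s_k:k\in A\}$ and $\Stwo=S\setminus\Sone$. By (A3), the definition of conditional mutual information reads
\[ I_A(b):=I(X_\Sone;Y|X_\Stwo,\beta=b,\theta)=\KL(P_b\|P_b^A). \]
We set
\[ \Iav_A=\E\, I_A(\beta),\qquad \Iw_A=\essinf_b I_A(b),\qquad R=\min_A\frac{\Iw_A}{|A|}. \]
The denominator in \eqref{eq:printed} is $\Iav_A$, and it equals $\Iw_A$ when $\beta$ is deterministic. When $I_A(b)$ is finite, $V_A(b)$ denotes the variance of $\log(dP_b/dP_b^A)$ under $P_b$.

\subsection{Recovery Conditions and Error Bounds}

We begin with two bounds that hold for every $(N,K,D)$. All proofs are in the Appendix.

\begin{theorem}\label{thm:bounds}
Assume (A1)--(A4).
\begin{enumerate}[(i)]
\item For every decoder and every $A$,
\[ N\Iav_A\ge(1-P(E))\log M_A-h(P(E)). \]
\item For each $A$, let $\Lambda_A\ge0$ be a function of $N$ samples with $\E_A\Lambda_A\le1$ everywhere. Then for every $\lambda>0$ the ML decoder satisfies
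\[ P(E)\le\sum_A\left(\Pr\left[\Lambda_A(Z^N)<\lambda D^{|A|}\right]+\frac{K^K}{\lambda}\right). \]
\end{enumerate}
\end{theorem}

The sample complexity formula follows from these bounds.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4) and let $D\to\infty$.

\emph{Necessity.} Let $K$ and the model depend on $D$ in any way. If $P(E)\to0$ for some decoder, then
\begin{equation}\label{eq:nec}
N\ge(1-o(1))\max_A\frac{\log M_A}{\Iav_A}.
\end{equation}

\emph{Sufficiency.} Let $K$ and $\epsilon>0$ be fixed, let $0<R<\infty$, and suppose that
\begin{equation}\label{eq:suff}
N>(1+\epsilon)\max_A\frac{\log M_A}{\Iw_A}.
\end{equation}
Then $P(E)\to0$ for the ML decoder in each of the following cases.
\begin{enumerate}[(a)]
\item The model does not depend on $D$. The alphabets and the prior are arbitrary.
\item The model may depend on $D$, the parameter $\beta$ is discrete with $H(\beta)=o(\log D)$, each $I_A(b)$ is finite, and $V_A(b)/I_A(b)=o(\log D)$ uniformly in $A$ and $b$.
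\end{enumerate}

\emph{Tightness.} If neither $K$ nor the model depends on $D$, then $P(E)\to0$ forces $\liminf N/\log D\ge1/R$, where $1/0=\infty$.
\end{theorem}

\textbf{Fixed models.}
Suppose that $0<\Iav_A<\infty$ for all $A$, and put $\overline R=\min_A\Iav_A/|A|\ge R$. Since $\log M_A\sim|A|\log D$, the maximum in \eqref{eq:printed} is asymptotic to $(\log D)/\overline R$. If $\overline R=R$, case (a) proves the printed sufficient condition. If $\overline R>R$, tightness shows that it fails for small $\epsilon$.

\textbf{Models that vary with $D$.}
The proof in \cite{AS} treats $H(\beta)$ and $|E_o''|/\Iav_A$ as constants in $D$, where $E_o$ is its error exponent. For known $\beta$, $|E_o''(0)|$ is a constant multiple of $V_A$. Case (b) makes these assumptions explicit and relaxes ``constant'' to $o(\log D)$. If $V_A$ is bounded, the variance condition follows from the hypothesis $\Iw_A=\omega(1/\log D)$. This covers every output alphabet of bounded size, since $\log(dP_b/dP_b^A)$ is then a difference of two log-probabilities of $Y$, and $u\log^2u$ is bounded on $(0,1]$.

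\textbf{Continuous parameters and alphabets.}
Case (a) uses the fact that one countable list of scores serves all values of $\beta$.

\begin{lemma}\label{lem:scores}
For each $A$ there are positive functions $r_1,r_2,\ldots$ of one sample such that $\E_Ar_j=1$, each $\log r_j$ is bounded, and $\sup_j\E_{P_b}\log r_j\ge I_A(b)$ for every $b$.
\end{lemma}

\section{Applications}\label{sec:apps}

We evaluate the formula in two models. Together they show that all three qualifications in the Introduction are needed.

\subsection{Sparse linear regression}

Let $X_k=\theta+U_k$ and $Y=\sum_k\beta_kX_{s_k}+W$. Here $\theta$, the $U_k$ and $W$ are independent centered Gaussians with fixed variances $\rho<1$, $1-\rho$ and $1/\SNR$. Then
\[ I_A(b)=\frac12\log\Big(1+(1-\rho)\,\SNR\sum_{k\in A}b_k^2\Big). \]
Let the $\beta_k$ be IID from any fixed law with $b_{\min}=\essinf|\beta_k|>0$. By concavity of the logarithm, the minimum defining $R$ is attained at $|A|=K$. For fixed $K$ the threshold is therefore
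\[ N\sim\frac{2K\log D}{\log\left(1+(1-\rho)\,\SNR\,Kb_{\min}^2\right)}. \]
For uncorrelated variables, compare \cite{JKR,SC}.

Now take $K=1$, $\rho=0$, $\SNR=1$ and $\beta^2$ uniform on $\{3,15\}$. The information is $1$ or $2$ with equal probability. Condition \eqref{eq:printed} would make $\frac23(1+\epsilon)\log D$ samples sufficient, whereas $(1-o(1))\log D$ are necessary. So the average over $\beta$ cannot replace the worst case.

\subsection{Erased observations}

Let $K=1$, with no $\beta$ or $\theta$, and let the $X_k$ be uniform on $\{0,1\}^m$. The observation equals $X_S$ with probability $p$ and is blank otherwise, so the information is $I=pm$.

For $m=D$ and $p=1/D$ we have $I=1=\omega(1/\log D)$. Yet $O(\log D)$ observations are all blank with probability tending to one, and then $P(E)\to1$. Some uniformity condition is thus needed in (b).

For $D=2^{u^2}$, $m=u^2+u$ and $p=1-1/u$, with integers $u\to\infty$, we have $I=u^2-1<\log D$. With $N=1$, choosing a variable that matches $Y$ has error at most $1/u+2^{-u}\to0$. The factor $1-o(1)$ in \eqref{eq:nec} therefore cannot be dropped.

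\section{Discussion}

The formula compares two quantities. Searching among about $D^{|A|}$ choices of irrelevant variables can produce $|A|\log D$ bits of evidence, while the relevant variables produce about $NI_A(\beta)$ bits. Not knowing $\beta$ costs only the logarithm of one mixture weight. The argument bypasses the exponential error bound of \cite[Theorem 2.1]{AS}, and we make no claim about error exponents. As in \cite[Theorem 2.2]{AS}, the sufficient condition is for fixed $K$.

\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

\subsection*{Proof of Theorem \ref{thm:bounds}}

(i) Let $P$ be the law of $(s,\beta,\theta^N,X^N,Y^N)$. Let $P'$ be the law obtained by redrawing the columns $s_k$, $k\in A$, after $Y^N$ has been generated. Under both laws the samples are independent given $(s,\beta)$, and the variables outside $S$ are drawn from $Q_\theta$. Hence $\KL(P\|P')=N\Iav_A$ by the chain rule.

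Under $P'$, the law of the data depends on $s$ only through $(s_k)_{k\notin A}$. Given these indices and the data, $S$ is uniform among $M_A$ sets. The decoder thus succeeds with probability $p'\le1/M_A$ under $P'$, and with probability $p=1-P(E)$ under $P$. By data processing,
\[ N\Iav_A\ge p\log\frac p{p'}+(1-p)\log\frac{1-p}{1-p'}\ge p\log M_A-h(p). \]

(ii) Draw $s'$ from the conditional law of $s$ given $(X^N,Y^N)$. Conditioning also on $\theta^N$ would not change this law, because $\theta^N$ is independent of $(s,Y^N)$ given $X^N$. Hence $(s',X^N,Y^N,\theta^N)$ is distributed as $(s,X^N,Y^N,\theta^N)$, and so
\begin{equation}\label{eq:same}
Z_{s'}^N\text{ has the same law as }Z^N.
\end{equation}
For a tuple $t$, let $A(t)=\{k:t_k\notin S\}$ be its set of wrong positions. The ML decoder does at least as well as reporting the entries of $s'$, so $P(E)\le\sum_A\Pr[A(s')=A]$.

Given $s$, at most $K^KD^{|A|}$ tuples have $A(t)=A$. For each of them, the entries of $Z_t^N$ in positions $A$ are already independent draws from $Q_\theta$, given its other entries. Redrawing $A$ therefore preserves the law of $Z_t^N$, and $\E[\Lambda_A(Z_t^N)|s]=\E[\E_A\Lambda_A(Z_t^N)|s]\le1$. It follows that
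\[ \E\left[\mathbf 1\{A(s')=A\}\,\Lambda_A(Z_{s'}^N)\right]\le\E\sum_{t:A(t)=A}\Lambda_A(Z_t^N)\le K^KD^{|A|}. \]
By Markov's inequality,
\[ \Pr[A(s')=A]\le\Pr\left[\Lambda_A(Z_{s'}^N)<\lambda D^{|A|}\right]+K^K/\lambda. \]
Apply \eqref{eq:same} and sum over $A$. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

\subsubsection*{Sufficiency bound}

We have $M_A\ge(D/K)^{|A|}$. Applying \eqref{eq:suff} to a set that attains $R$ gives $NR>(1+\epsilon)\log(D/K)$.

Now fix any $A$, and put $i=|A|$ and $\kappa=(1+\epsilon/2)/(1+\epsilon)<1$. We use the statistic
\[ \Lambda_A(z^N)=\sum_jw_j\prod_{n=1}^Nr_j(z^{(n)}), \]
where the weights $w_j>0$ sum to one and the scores $r_j\ge0$ satisfy $\E_Ar_j\le1$. Then $\E_A\Lambda_A\le1$. We also choose an index $J=J(\beta)$, and let $\mu$ and $v$ be the mean and variance of $\log r_J(Z)$ given $\beta$. The following choices ensure that
\begin{equation}\label{eq:choice}
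\mu\ge\kappa iR\ \text{ almost surely},\qquad\frac{\log(1/w_J)+v/\mu}{\log D}\to0\ \text{ in probability}.
\end{equation}
\begin{enumerate}[(a)]
\item Take the scores of Lemma \ref{lem:scores} and $w_j=2^{-j}$. Let $J(b)$ be the least $j$ with $\E_{P_b}\log r_j\ge\kappa iR$. It exists for almost every $b$, since $I_A(b)\ge iR>\kappa iR$. The numerator in \eqref{eq:choice} is then a finite random variable that does not depend on $D$.
\item Index the scores by the values of $\beta$, with $r_b=dP_b/dP_b^A$, $w_b=\Pr[\beta=b]$ and $J=\beta$. The two laws agree on the coordinates that are not redrawn, so $\E_Ar_b=1$ outside a null set of those coordinates; put $r_b=0$ on that set. Then $\mu=I_A(\beta)\ge iR$, $v=V_A(\beta)$ and $\E\log(1/w_J)=H(\beta)$. The hypotheses give \eqref{eq:choice}.
\end{enumerate}

In both cases $N\mu\ge(1+\epsilon/2)\,i\log(D/K)$. Given $\beta$, the normalized IID sum
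\[ T=\frac1{N\mu}\sum_{n=1}^N\log r_J(Z^{(n)}) \]
has mean $1$ and variance $v/(N\mu^2)\le(v/\mu)/\log(D/K)$. By \eqref{eq:choice}, Chebyshev's inequality and bounded convergence, $T\to1$ in probability. Keeping only the term $j=J$ of $\Lambda_A$, we obtain
\[ \log\Lambda_A(Z^N)\ge N\mu T-\log(1/w_J)\ge(1+\epsilon/3)\,i\log D \]
with probability tending to one. Theorem \ref{thm:bounds}(ii) with $\lambda=D^{\epsilon/3}$ now gives $P(E)\to0$.

\subsubsection*{Necessity bound and tightness}

Since $\log M_A\ge1$, Theorem \ref{thm:bounds}(i) gives $N\Iav_A\ge\big(1-P(E)-h(P(E))\big)\log M_A$ for all $A$. This proves \eqref{eq:nec}.

For a fixed model and $\eta>0$, the event $B=\{I_A(\beta)\le\Iw_A+\eta\}$ has a fixed positive probability, so $P(E)\to0$ implies $P(E|B)\to0$. The proof of Theorem \ref{thm:bounds}(i) applies to any prior. For the prior conditioned on $B$ it gives $N(\Iw_A+\eta)\ge(1-o(1))|A|\log D$. Take $A$ attaining $R$ and let $\eta\downarrow0$. \qed

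\subsection*{Proof of Lemma \ref{lem:scores}}

Choose finite partitions $\Pi_1,\Pi_2,\ldots$ of the space of one sample, each refining the last, that together generate its $\sigma$-field. We use the standard fact \cite[Theorem 21]{vEH} that any two probability measures satisfy
\begin{equation}\label{eq:partition}
\KL(P\|P')=\lim_{m\to\infty}\sum_{C\in\Pi_m}P(C)\log\frac{P(C)}{P'(C)},
\end{equation}
with infinite values allowed. Let $f_1,f_2,\ldots$ list the functions that take a positive rational value on each cell of some $\Pi_m$. Put $r_j=f_j/\E_Af_j$. Then $\E_Ar_j=1$ and $\log r_j$ is bounded.

Write $P=P_b$ and $P'=P_b^A$, so that $\E_P\E_Af=\E_{P'}f$. By Jensen's inequality,
\[ \E_P\log r_j\ge\E_P\log f_j-\log\E_{P'}f_j. \]
The right side is continuous in the cell values, so its supremum is unchanged if we allow positive real values. Take $f=(P(C)+u)/(P'(C)+u)$ on each $C\in\Pi_m$, with $u>0$. Then $\E_{P'}f\le1+u|\Pi_m|$, and $\E_P\log f$ tends to the sum in \eqref{eq:partition} as $u\downarrow0$. Letting $u\downarrow0$ and then $m\to\infty$ proves the lemma. \qed

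\begin{thebibliography}{99}

\bibitem{AS} C.~Aksoylar and V.~Saligrama. Sparse recovery with linear and nonlinear observations: Dependent and noisy data. arXiv:1403.3109, 2014.

\bibitem{AAS} C.~Aksoylar, G.~Atia and V.~Saligrama. Sparse signal processing with linear and nonlinear observations: A unified Shannon-theoretic approach. \emph{IEEE Trans. Inf. Theory}, 63, 2017. arXiv:1304.0682.

\bibitem{Mal} M.~Malyutov. Search for sparse active inputs: A review. In \emph{Information Theory, Combinatorics, and Search Theory}. Springer, 2013.

\bibitem{AtS} G.~Atia and V.~Saligrama. Boolean compressed sensing and noisy group testing. \emph{IEEE Trans. Inf. Theory}, 58, 2012.

\bibitem{SC} J.~Scarlett and V.~Cevher. Limits on support recovery with probabilistic models: An information-theoretic framework. \emph{IEEE Trans. Inf. Theory}, 63, 2017. arXiv:1501.07440.

\bibitem{YAG} M.~H. Yassaee, M.~R. Aref and A.~Gohari. A technique for deriving one-shot achievability results in network information theory. arXiv:1303.0696, 2013.

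\bibitem{NZ} J.~Niles-Weed and I.~Zadik. It was ``all'' for ``nothing'': Sharp phase transitions for noiseless discrete channels. arXiv:2102.12422, 2021.

\bibitem{GHL} P.~Gr\"unwald, A.~Henzi and T.~Lardy. Anytime-valid tests of conditional independence under model-X. arXiv:2209.12637, 2022.

\bibitem{Mou} P.~Moulin. Universal fingerprinting: Capacity and random-coding exponents. arXiv:0801.3837, 2008.

\bibitem{JKR} Y.~Jin, Y.-H. Kim and B.~D. Rao. Support recovery of sparse signals. arXiv:1003.0888, 2010.

\bibitem{vEH} T.~van Erven and P.~Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inf. Theory}, 60, 2014. arXiv:1206.2459.

\end{thebibliography}

\end{document}
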